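# Posterior Means under a Fixed Misspecified Prior Can Follow Every Slowly Varying Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the history of posterior means of a Bayesian reinforcement learner whose prior is wrong. The variance of this history has been proposed as an exploration bonus and as a way to recognize misleading priors. We consider an agent that guesses $d$ coins and wrongly believes that its guesses do not affect them. For every $m$, we give a $d$ and a one-parameter family of such problems with the following property. Under the uniform prior, $m$ posterior means of the Bayes-optimal agent can be made to follow any prescribed slowly varying curve, asymptotically and with probability one. The slowly varying histories are exactly those whose variance vanishes. The speed limit is sharp: at every positive speed in logarithmic time, some curve is followed with probability zero in every coin problem. We deduce that the almost sure limit sets of $m$ posterior means in coin problems are exactly the nonempty compact connected subsets of the cube, and we determine which arise with rational probabilities. Finally, no test, whatever its computing power, consistently decides from the history whether the variance will vanish.

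## 1 Introduction

When a Bayesian reinforcement learner has a correct prior, its posterior means form a bounded martingale and converge. Practical priors tie many state-action pairs to a few parameters [Poupart et al., 2006] and are seldom exactly right. Kawaguchi and Sato [2013] therefore proposed watching the sequence of posterior means. They used its variance as an exploration bonus, and called a prior misleading when this variance stays large. Their proposal raises two questions. Which sequences can occur under a wrong prior? Can one tell from the history whether a prior is misleading?

Earlier work gives examples and conditions for convergence. Misspecified posteriors can oscillate [Berk, 1966], and the resulting actions can cycle [Nyarko, 1991]. Convergent behavior must satisfy equilibrium conditions [Esponda and Pouzo, 2016; Fudenberg et al., 2021]. Esponda et al. [2021] describe action frequencies by a differential inclusion and give examples in which they do not converge. Dai et al. [2026] classify long-run regimes of misspecified posterior sampling. Molavi [2025] shows that Bayes' rule hardly restricts beliefs if the agent's subjective model can be chosen freely. None of these works determines the range of long-run behavior of one ordinary prior in finite stationary environments.

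In this paper, we answer both questions for coin-guessing problems, in which the agent wrongly believes that outcomes do not depend on its actions.

- Every slowly varying curve is almost surely followed by designated posterior means in some environment (Theorem 1). One environment serves all Beta priors, all discount factors, and all bonuses that differ across actions by $O(1/t)$.
- For the uniform prior, "slowly varying" cannot be relaxed to any positive speed in logarithmic time (Theorem 2).
- The possible almost sure limit sets have an exact description, for both real and rational environments (Theorem 3).
- There is no consistent test of whether the prior is misleading, in an asymptotic sense defined below (Theorem 4).

The proof makes the agent's own counts run a computer. Simulating machines by piecewise linear dynamics is a classical idea [Moore, 1990; Asarin et al., 1995], and our stack encoding follows Siegelmann and Sontag [1995]. Computation has also been embedded in constrained walks [Gamarnik, 2002] and in replicator dynamics [Andrade et al., 2023; Hirota, 2026]. The closest analogue of Theorem 3, and the source of its computability condition, is the description of limit measures of cellular automata by Hellouin de Menibus and Sablik [2018].

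The difficulty here is probability one. All internal coins are noisy, so any computation can be destroyed, and the machine has to rebuild itself from every possible position. Our construction uses the noise itself to settle ambiguous bits and to time its restarts.

## 2 Method

A *coin problem* is a finite Markov decision process whose states and actions are both $\{\pm1\}^d$. At time $t$ the agent announces guesses $a_t$. Then $d$ coins are tossed independently, with outcomes $Y_{t+1,i}\in\{\pm1\}$ of mean $f_i(a_t)$. The next state is $Y_{t+1}$, and the reward is the fraction of correct guesses. The *environment* is the map $f:\{\pm1\}^d\to[-1,1]^d$. We write $X_t=\sum_{s\le t}Y_s$ for the counts and call $f_i(a_t)$ the *drift* of count $i$. All norms are maximum norms unless marked otherwise.

### 2.1 Bayesian Reinforcement Learning with a Tied Prior

The agent knows the reward function and believes that the $Y_t$ are i.i.d. with an unknown law, whatever it does. Let $\mu_t$ be its posterior mean of $Y_{t+1}$. We call the prior *regular* if $\|t\mu_t-X_t\|$ is bounded over all histories.

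Independent uniform priors on the biases give $\mu_t=X_t/(t+2)$, so they are regular. Independent Beta priors, and a single Dirichlet prior on $\{\pm1\}^d$, give $\mu_{t,i}=(X_{t,i}+\alpha_i)/(t+\beta_i)$ for constants $\alpha_i,\beta_i$. They are regular too.

The agent's predicted next state and next belief do not depend on its action. Hence, for every discount factor, the Bayes-optimal actions are those maximizing the immediate expected reward $\frac12+\frac1{2d}\sum_i a_i\mu_{t,i}$.

We call an agent a *majority agent* if there is an integer $B\ge1$ such that

$$a_{t,i}=\operatorname{sign}X_{t,i}\quad\text{whenever }|X_{t,i}|>B. \tag{1}$$

Inside the *band* $[-B,B]$, its guesses may be randomized and may depend on the past in any way. Under a regular prior, every Bayes-optimal agent is a majority agent. The *standard agent* is the Bayes-optimal agent for the uniform prior that breaks ties toward $+1$.

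### 2.2 Bonuses and the History of the Means

An agent that plans in the mean model with a bonus maximizes the immediate reward plus the bonus. Correcting guess $i$ gains $|\mu_{t,i}|/d$. So under a regular prior, any bonus that differs across actions by $O(1/t)$ yields a majority agent. This covers transition bonuses based on counts [Kolter and Ng, 2009], on posterior variance [Sorg et al., 2010], and on the history of means [Kawaguchi and Sato, 2013], when they are computed from the tied model. They are then equal for all actions.

The variance of the history is

$$\sigma_t^2=\frac1t\sum_{s\le t}\|\mu_s-\bar\mu_t\|_2^2,\qquad \bar\mu_t=\frac1t\sum_{s\le t}\mu_s .$$

We call a sequence $\psi$ *slowly varying* if $\max_{t\le t'\le2t}\|\psi(t')-\psi(t)\|\to0$.

### 2.3 A Programmable Environment

Fix $m\ge1$. We describe a machine, encode it linearly, and then define the coins.

**The machine.** It has finitely many states, $r$ *work stacks* and $r$ *old stacks*. Each stack holds an infinite string over $\{\pm1\}$. In one step the machine reads the top symbols, *displays* a vector in $\{\pm1\}^m$, changes state, and pops, pushes or leaves each stack. Two stacks act as a tape and parallel stacks give larger alphabets, so it can be programmed as a multitape Turing machine.

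A *restart* moves the contents of the work stacks to the old stacks and resets the state. It also puts an infinite input $\omega$ on the first work stack and fills the other work stacks with $-1$. After a restart the machine does three things.

1. *Count.* It reads a binary number $J$ from the old stacks, taking $J=0$ if a designated old stack lacks a completion mark. It writes $J+1$ on reserved work stacks and then sets the mark. This takes $O(\log(J+2))$ steps.
2. *Look up.* From $J$ and $\omega$ it computes a list of vectors in $\{\pm1\}^m$. Let $z(J)$ be the mean of this list.
3. *Play.* It runs through the list repeatedly, displaying one entry per step, with $O(1)$ extra steps per pass.

The first input symbol selects one of two kinds of lookup.

In *table mode*, the input is a sequence of records. Record $k$ consists of a flag and a list of $s_k$ vectors, coded in $O(s_k)$ symbols, where $1\le s_k\le k$ and $s_k\to\infty$. Put $N_k=\sum_{l<k}2^{s_l}$. For $N_k\le J<N_{k+1}$, the lookup returns list $k$, negated if the flag is set and $J$ is odd. The machine finds $k$ by subtracting $2^{s_1},2^{s_2},\dots$ from a copy of $J$. Borrowing turns zeros into ones, and each subtraction creates one new zero. The total time is therefore $O(\log J+\sum_{l\le k}s_l)=o(J)$.

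In *program mode*, the input is a finite self-delimiting program followed by $-1$'s. The program prints an infinite sequence of rational points of $[-1,1]^m$. The lookup runs it for $s=\lfloor\log_2J\rfloor$ steps and returns $s$ vectors whose mean is within $2/s$ of the last point printed. A default list is used for small $J$. The time is polynomial in $\log J$.

We call inputs of these two kinds *admissible*. For an admissible input, the lookup takes $o(J)$ steps and the length of the list tends to infinity. The machine depends only on $m$.

**Registers.** Let $\operatorname{val}(\omega)=2\sum_{k\ge1}\omega_k3^{-k}$. Its absolute value is in $[1/3,1]$, and its sign is the top symbol. Given a positive *unit* $u$, we store a stack as $v=u\cdot\operatorname{val}$. Popping the symbol $\alpha$ is the map $v\mapsto3v-2\alpha u$. Pushing $\alpha$ is the map $v\mapsto(v+2\alpha u)/3$.

There are $2r+3$ registers: a unit and $r$ values for the work stacks, the same for the old stacks, and a *timer*, indexed by $*$. Put $\rho=\operatorname{val}(\omega)$ and $\kappa=2^{-140}$.

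A *control word* $q$ is a $\pm1$ string consisting of a state code and one sign bit for each register. Every code denotes some state. The word is a *restart word* if its timer bit is $-1$, and is *ordinary* otherwise. To each word we attach a state code $\operatorname{next}(q)$, a display $o(q)$, a matrix $A(q)$, a vector $h(q)$ and a bit $e(q)$.

- For an ordinary word, read the sign bits of the value registers as top symbols. Then $\operatorname{next}(q)$ and $o(q)$ are the machine's next state and display. The matrix $A(q)$ performs the stack operations, divides all units and values by 8, and multiplies the timer by $16\kappa$. Also $h(q)=0$ and $e(q)=0$.
- For a restart word, $\operatorname{next}(q)$ is the initial state, $o(q)=(1,\dots,1)$ and $e(q)=1$. The matrix $A(q)$ sends one eighth of each work register to the corresponding old register, and its other rows are zero. The vector $h(q)$ is $(1,\rho,-1,\dots,-1)$ on the work registers, $0$ on the old registers, and $1$ on the timer.

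In both cases $\|A(q)\|\le1$, and $\|A(q)v+h(q)\|\le1$ whenever $\|v\|\le1$.

**The coins.** The first $m$ coins are *outputs*. The rest are *internal*:

- two clock coins $x,y$;
- four banks $Q_1,\dots,Q_4$, each with one coin per bit of a control word;
- two banks $U,V$, each with one coin per register.

We use the same letters for the counts of these coins, and write $a[V]$ for the guesses on bank $V$. The guesses $(a[x],a[y])$ define the *phase* $p\in\{1,2,3,4\}$ as in Table 1. The *current word* is $q=a[Q_p]$.

Fix $0<\eta\le1/8$ and $0<\zeta\le1$. The outputs have drift $\zeta\,o(q)$. The internal drifts are $\eta$ times the entries of Table 1, where "drain" means $-4$ times the guess on that same coin.

**Table 1.** Internal drifts divided by $\eta$

| | Phase 1: $(+,+)$ | Phase 2: $(-,+)$ | Phase 3: $(-,-)$ | Phase 4: $(+,-)$ |
|---|---|---|---|---|
| $x$ | $-1$ | $-1$ | $1$ | $1+e(q)$ |
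| $y$ | $1$ | $-1$ | $-1$ | $1$ |
| $Q_1$ | $q$ | drain | drain | $(\operatorname{next}(q),a[V])$ |
| $Q_2$ | $q$ | $q$ | drain | drain |
| $Q_3$ | drain | $q$ | $q$ | drain |
| $Q_4$ | drain | drain | $q$ | $q$ |
| $U$ | $a[V]$ | $0$ | drain | drain |
| $V$ | drain | drain | $A(q)a[U]+h(q)$ | $0$ |

This defines an environment $f^\rho$. It is affine in $\rho$, and its number of coins $d$ depends only on $m$. Each outcome of an internal coin has probability at least $1/4$.

Informally, the clock circles the origin, and each circuit executes one step of the machine. The timer decays until noise flips its sign. The machine then restarts, and the radius of the clock doubles.

## 3 Theoretical Results

We first show that the counts of a majority agent almost surely run the machine from some time on. This takes five lemmas, whose proofs are in Appendix A. We then derive the four theorems.

Fix a majority agent and let $\mathcal F_t$ denote the past at time $t$. In Lemmas 1 to 5, the constants $c,C$ and those in $O(\cdot)$ depend only on $m,\eta,B$, and $L$ is assumed sufficiently large. Noninteger times are rounded up.

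The process $M_t=X_t-\sum_{s<t}f(a_s)$ is a martingale with bounded increments. For a stopping time $\tau$, put $Z(t)=\max_{\tau\le s\le t}\|M_s-M_\tau\|$. Over a window of $O(L)$ steps, the maximal inequalities of Azuma and Doob give

$$\Pr(Z>L^{0.6}\mid\mathcal F_\tau)\le e^{-cL^{0.2}},\qquad \mathbb E[Z\mid\mathcal F_\tau]\le C\sqrt L. \tag{2}$$

A *turn of scale $L$* starts at a time $\tau$ at which $(x,y)=(L,0)$. Put $\ell=L/\eta$. The turn ends at the first time $\tau'\ge\tau+3.5\ell$ with $y=0$, or at $\tau+5\ell$ if that is earlier. Primes denote values at $\tau'$. Put $E(t)=\sqrt L+Z(t)$ and $E=E(\tau')$.

The turn is *quiet* if $Z(\tau')\le L^{0.6}$. It is *ready* if, at time $\tau$, all bank counts have size at most $3L$ and those of $Q_2$ and $U$ have size at most $L^{0.7}$.

**Lemma 1.** *In a quiet turn:*

*(a) $\tau'=\tau+4\ell+O(E)$, and the phase is $p$ throughout $[\tau+(p-1)\ell+CE,\ \tau+p\ell-CE]$.*

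*(b) A new turn starts at $\tau'$. Its scale is $L+\eta N+O(E)$, where $N$ is the number of steps in phase 4 with $e(q)=1$.*

*(c) Every bank count satisfies $|X_i'|\le\max(|X_i|-6L,\,2L)+O(E)$. For $Q_2$ and $U$, the term $2L$ can be replaced by $0$.*

**Lemma 2.** *There is an event, determined by time $\tau'$ and of conditional probability at least $1-1/L$, on which we call a ready turn good. A good turn is quiet and has a word $q$ with the following properties.*

*(a) The current word is $q$ at all but $O(L^{0.7})$ steps. Each count of $Q_1$ that starts with size at least $L/8$ starts with the sign of its bit in $q$.*

*(b) The next turn is ready and has scale $(1+e(q))L+O(E)$.*

*(c) $U'=O(E)$ and*
$$V'=A(q)\left(V/16+U/4\right)+h(q)L+O(E).$$
*The same formula gives the value of $V$ at time $t^*=\tau+3.1\ell$, with error $O(E(t^*))$.*

*(d) If the next turn is good, its word has state code $\operatorname{next}(q)$, and its sign bit $i$ is $\operatorname{sign}V'_i$ whenever $|V'_i|\ge L^{0.7}$.*

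A *round* is a sequence of consecutive good turns of which the last, and only the last, has a restart word. Its scale $L$ is that of its first turn. Put $n(L)=\lceil(\log_2L)/140\rceil$. The round is *timely* if it has at most $2n(L)+1$ turns. By Lemma 2(b), all turns of a timely round have scale $L+O(L^{0.7})$, and the following turn is ready with scale $2L+O(L^{0.7})$.

**Lemma 3.** *A ready turn of scale $L$ begins a timely round with conditional probability at least $1-L^{-c}$.*

**Lemma 4.** *Consider a sequence of consecutive timely rounds. Every round after the first has at least $n(L)/5$ ordinary turns. These turns execute successive steps of the restarted machine, except that in the second round the symbols read from the old stacks may be arbitrary.*

**Lemma 5.** *For every $L_0$ there is $p_0>0$ such that, after any history, a ready turn of scale at least $L_0$ later starts with conditional probability at least $p_0$.*

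Together these give the main technical result. Write $X^{\rm out}$ for the first $m$ counts.

**Lemma 6.** *Let $\omega$ be admissible. Almost surely there are times $t_j$, for all large $j$, such that $t_j$ and $t_{j+1}-t_j$ are both $\Theta(j2^j)$ and the following holds uniformly for $t_j\le t\le t_{j+1}$. The internal counts are $O(2^j)$, and*

$$X^{\rm out}_t-X^{\rm out}_{t_j}=\zeta\,z(j)\,(t-t_j)+o(j2^j). \tag{3}$$

*Here the constants may depend on the sample path. If $z(j+1)-z(j)\to0$, then on the same intervals*

$$X_t/t=(\zeta z(j),0,\dots,0)+o(1). \tag{4}$$

*Proof.* Take $L_0$ large enough for Lemmas 1 to 4, and so large that $\sum_{i\ge0}(1.5^iL_0)^{-c}\le1/2$. Let $\mathcal E$ be the event that, from some time on, the history consists of consecutive timely rounds, the first of scale at least $L_0$. Lemmas 5 and 3 give $\Pr(\mathcal E\mid\mathcal F_t)\ge p_0/2$ for every $t$. These probabilities converge to the indicator of $\mathcal E$ by Lévy's zero-one law. Hence $\Pr(\mathcal E)=1$.

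On $\mathcal E$, successive scales satisfy $L_{i+1}=2L_i(1+O(L_i^{-0.3}))$, so $L_i=\Theta(2^i)$. By Lemma 4, round $i$ has $\Theta(i)$ turns.

The second round leaves a finite string on the stacks reserved for the counter. After that, each round passes on either $J+1$ or, if it is interrupted before setting the mark, $0$. Thus $J\le i+O(1)$, and counting takes $O(\log i)$ steps. Eventually it is never interrupted, so $J$ increases by one in every round. Renumber the rounds by their value $j$ of $J$, and let $t_j$ be the start of round $j$.

Each turn of round $j$ lasts $4L_j/\eta+O(L_j^{0.7})$ steps. This gives the claims about $t_j$ and the internal counts.

Counting, lookup and one pass through the list take $o(j)$ machine steps, and the list length tends to infinity. So the first $k$ displays of round $j$ sum to $kz(j)+o(j)$, uniformly within the round. By Lemma 2(a), each display determines the output drift for all but $O(L_j^{0.7})$ steps of its turn. A restart turn or an incomplete turn contributes $O(2^j)$. Finally, $M_t=o(t)$ almost surely. This proves (3).

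For (4), sum (3) over the rounds. Round $j-i$ occupies a fraction $O(2^{-i})$ of the time up to $t$, and $z(j-i)-z(j)\to0$ for each fixed $i$. □

We can now state the main result.

**Theorem 1.** *For every $m$ there is a $d$ with the following property. Let $0<\eta\le1/8$ and $0<\zeta\le1$, and let $\psi:\mathbb N\to[-1,1]^m$ be slowly varying. There is $\rho\in[-1,1]$ such that in the $d$-coin environment $f^\rho$, for every regular prior and every majority agent,*

$$\mu_t-(\zeta\psi(t),0,\dots,0)\to0\qquad\text{almost surely.}$$

*Proof.* Put $z^*(j)=\psi(1+j2^j)$ and $\delta(N)=\sup_{j\ge N}\|z^*(j+1)-z^*(j)\|$. Slow variation gives $\delta(N)\to0$.

Use table mode with no flag set. Recursively, let $s_k$ be the largest $s\in\{1,\dots,k\}$ with $s2^s\delta(N_k)\le1$, or $1$ if there is none. Then $s_k\to\infty$. Choose list $k$ to have mean within $2/s_k$ of $z^*(N_k)$. For large $k$, the sequence $z^*$ moves by at most $1/s_k$ on $[N_k,N_{k+1}]$. Hence $z(j)-z^*(j)\to0$, and (4) applies.

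For $t_j\le t\le t_{j+1}$ we have $t=\Theta(j2^j)$, so $\psi(t)=z^*(j)+o(1)$. Regularity gives $\mu_t=X_t/t+O(1/t)$. □

With $\zeta=1$, the curve may use the whole cube. With $\zeta=4\eta$, every coin has probability of $+1$ within $2\eta$ of $1/2$ under every action. Thus an arbitrarily small misspecification already produces a scaled copy of every slowly varying curve.

The next result shows that slow variation is the exact speed limit.

**Theorem 2.** *For every $\delta\in(0,1]$ there is $\psi:\mathbb N\to[-1,1]$ with $|\psi(t')-\psi(t)|\le\delta\,|\ln(t'/t)|$ such that, for every $d$ and every $d$-coin environment, the standard agent has $\Pr(\mu_{t,1}-\psi(t)\to0)=0$.*

*Proof.* Let $i_1,i_2,\dots$ take every positive integer value infinitely often. Block $k$ is the range $2^k\le\ln t\le2^{k+1}$. On this block let $\psi$, as a function of $\ln t$, consist of $i_k2^{k-1}$ triangular bumps of width $2/i_k$ and height $\delta/i_k$. Give the bumps independent uniform signs, and put $\psi=0$ before the first block. Every realization obeys the speed limit.

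Fix $d$ and put $N=d2^d$. Let $\bar P$ be the law of the history when the $N$ numbers $f_i(a)$ are drawn independently and uniformly. We use the standard mixture bound

$$\theta^k(1-\theta)^{n-k}\le\tbinom nk^{-1}=(n+1)\int_0^1u^k(1-u)^{n-k}\,du.$$

It gives $\Pr_f(G)\le(T+1)^N\bar P(G)$ for every $f$ and every event $G$ determined by time $T$.

Consider the large $k$ with $i_k=12N$, and put $T=\exp(2^{k+1})$. Let $G_k$ be the event that $|\mu_{t,1}-\psi(t)|<\delta/(2i_k)$ throughout block $k$. Each bump contains an integer time with $|\psi(t)|\ge\delta/(2i_k)$. So a given history belongs to $G_k$ for at most one choice of the $6N2^k$ signs in the block. Therefore

$$\mathbb E_\psi\big[(T+1)^N\bar P(G_k)\big]\le(T+1)^N\,2^{-6N2^k}\le e^{-2^k}.$$

These bounds are summable. Hence for almost every $\psi$, and simultaneously for all $d$, we have $\sup_f\Pr_f(G_k)\to0$ along these $k$. If $\mu_{t,1}-\psi(t)\to0$, then $G_k$ holds for all large such $k$. That event therefore has probability zero. □

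Theorem 1 also leads to a complete description of the almost sure limit sets.

**Theorem 3.** *Let $K\subseteq[-1,1]^m$. Call $K$ attainable if, in some coin problem, it is almost surely the set of limit points of $(\mu_{t,1},\dots,\mu_{t,m})$ for the standard agent.*

*(a) $K$ is attainable if and only if it is nonempty, compact and connected.*

*(b) $K$ is attainable with rational $f$ if and only if, in addition, it is the set of limit points of a computable sequence of rational points.*

*In both cases the environments $f^\rho$ with $\zeta=1$ and $\eta=1/8$ suffice.*

*Proof.* In this proof $\mu_t$ denotes the first $m$ coordinates.

(a) The limit set of a bounded sequence with vanishing steps is nonempty, compact and connected. Conversely, any two points of such a $K$ are joined by a finite chain in $K$ with arbitrarily small steps. Concatenating ever finer chains through ever finer nets gives a sequence $p_0,p_1,\dots$ with vanishing steps and limit set $K$. Apply Theorem 1 to $\psi(t)=p_{\lfloor\log_2t\rfloor}$.

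(b) Suppose that $p_i$ is computable with connected limit set $K$. We may clip its terms to the cube. For each $i$, find the largest $l\le i$ such that $p_i$ and $p_{i+1}$ are joined by a chain within $\{p_l,\dots,p_{i+1}\}$ with steps at most $1/l$. Insert this chain, if there is one.

Fix $l$. For large $i$, every point of $K$ is within $1/(3l)$ of that set, and $p_i,p_{i+1}$ are within $1/(3l)$ of $K$. Connectedness then provides a chain. Hence the chosen $l$ tends to infinity. The new sequence is computable, has vanishing steps, and still has limit set $K$.

Use it in program mode. The input is eventually constant, so $\rho$ is rational. The program prints at most one point per step, so $z$ has vanishing steps and limit set $K$. Now apply (4).

Conversely, suppose that a rational $f$ attains $K$. Say that a closed dyadic subcube $D$ of $[-1,1]^m$ *passes test $k$* if, for some $T$,

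$$\Pr\big(\operatorname{dist}(\mu_t,D)<1/k\text{ for some }t\in[k,T]\big)>1/2.$$

These probabilities are computable rationals, so the passes can be enumerated. A cube that meets $K$ passes every test. A cube disjoint from $K$ passes only finitely many.

Enumerate, without repetition, the cubes of each level $k$ that pass test $k$ together with all their ancestors, and print their centers. Every cube meeting $K$ appears, so every point of $K$ is a limit point. A point outside $K$ has a neighborhood made of finitely many cubes of one level, all disjoint from $K$. Only finitely many of their descendants appear, so that point is not a limit point. □

We now turn to the recognition of misleading priors. Kawaguchi and Sato compare the variance of the history with a threshold at one sample size. We use the asymptotic form of their criterion.

**Definition 1.** *A prior is **non-misleading** on a history if $\sigma_t^2\to0$, and **misleading** otherwise.*

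**Lemma 7.** *A regular prior is non-misleading on a history if and only if $\mu_t$ is slowly varying on it.*

*Proof.* If $\mu_t$ is slowly varying, then for each $\delta>0$ we have $\mu_s-\mu_t\to0$ uniformly over $\delta t\le s\le t$. Hence $\limsup\sigma_t^2\le4d\delta$.

Conversely, suppose that $\|\mu_{t'}-\mu_t\|\ge\delta$ for infinitely many pairs $t\le t'\le2t$. Regularity gives $\|\mu_{s+u}-\mu_s\|\le(2u+O(1))/s$. So for large $t$, the means stay within $\delta/4$ of $\mu_t$ for $\delta t/10$ steps after $t$, and likewise after $t'$. One of these two groups of means is at distance at least $\delta/4$ from $\bar\mu_{3t}$. Thus $\sigma^2_{3t}$ is bounded away from zero along these times. □

By Theorem 1 and Lemma 7, a vanishing variance places no asymptotic restriction on the first $m$ means beyond slow variation. In particular, it does not imply that they converge. Moreover, neither property can be detected. A *test* is any sequence of functions $\phi_t$, where $\phi_t$ maps the history up to time $t$ to a probability of answering "yes".

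**Theorem 4.** *Fix $m=1$, $\eta$, $\zeta$, a regular prior and a majority agent. Let $G$ be either the event "the prior is non-misleading" or the event "$\mu_t$ converges". No test satisfies $\mathbb E_\rho\phi_t\to\Pr_\rho(G)$ for all $\rho$ with $\Pr_\rho(G)\in\{0,1\}$. For the second event, this remains true among the $\rho$ for which the prior is almost surely non-misleading.*

*Proof.* For each $\beta\in\{0,1\}^{\mathbb N}$ we give a table with $s_k=k$ such that $\Pr(G)=1$ if $\beta$ has finitely many ones, and $\Pr(G)=0$ otherwise.

For the first event, set every flag. Let list $k$ consist of $+1$'s if $\beta_k=1$, and have mean within $2/k$ of zero otherwise. With finitely many ones, (4) gives $\mu_t\to0$. With infinitely many ones, $z(j)=1$ and $z(j+1)=-1$ for infinitely many $j$. If $\mu_t$ were slowly varying, we would have $X_t=t\mu_{t_j}+o(t_j)$ on $[t_j,t_{j+2}]$. By (3), $\mu_{t_j,1}$ would then tend to both $\zeta$ and $-\zeta$ along these $j$. So the prior is misleading, by Lemma 7.

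For the second event, set no flag, and give list $k$ a mean within $2/k$ of $\beta_{\lfloor\sqrt k\rfloor}\sin^2(\pi\sqrt k)$. Then $z$ has vanishing steps, and it converges exactly when $\beta$ has finitely many ones. By (4), the same is almost surely true of $\mu_t$, which is also slowly varying.

In both cases $\rho$ is continuous in $\beta$, and $\mathbb E_\rho\phi_t$ is a polynomial in $\rho$. Suppose that the test is consistent. Extend a given finite prefix of $\beta$ by zeros, and choose a large $t$ with $\mathbb E\phi_t>1/2$. By continuity, a long enough prefix of this sequence forces the same inequality for all continuations. Append a one to that prefix and repeat.

The resulting $\beta$ has infinitely many ones, yet $\mathbb E\phi_t>1/2$ infinitely often. This is a contradiction. (This last step is the usual topological obstruction to testing; see [Dembo and Peres, 1994].) □

## 4 Conclusion

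We determined what the posterior means of a Bayes-optimal coin guesser can do when its guesses affect the coins. They can follow every slowly varying curve with probability one, and no positive speed in logarithmic time allows every curve. Their almost sure limit sets are restricted only by compactness and connectedness, together with a computability condition in rational environments. A vanishing variance of the history does not imply convergence, and no test consistently predicts whether the variance will vanish.

The results are asymptotic, and the environments are finely tuned and use many coins. We make no claim about generic environments, posterior sampling, or bonuses that differ across actions by order $t^{-1/2}$. It would be interesting to know which behaviors survive in those settings, and how few coins suffice.

## A Technical Proofs

We realize the process with independent uniform variables: $Y_{t+1,i}=1$ exactly when $\xi_{t+1,i}\le(1+f_i(a_t))/2$. The past $\mathcal F_t$ includes $\xi_1,\dots,\xi_t$ and the agent's randomness.

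We repeatedly use the following *drain estimate*. If a count of initial size $u$ is drained for $n$ consecutive steps, its final size is at most $\max(u-4\eta n,0)+O(E)$. Indeed, either it stays outside the band, with inward drift $4\eta$, or its drift is inward after its last visit to the band.

*Proof (of Lemma 1).* We analyze the clock from any position with $|x|+|y|=L$, as Lemma 5 will need this. The complement of $[-B,B]^2$ splits into four regions:

$$\text{I}: x>B,\ y\ge-B;\qquad \text{II}: y>B,\ x\le B;$$
$$\text{III}: x<-B,\ y\le B;\qquad \text{IV}: y<-B,\ x\ge-B.$$

From $(x_0,y_0)$ in region I, wait until $x=B$. Meanwhile $a[x]=1$, so $y$ has drift $\eta$. After $O(E)$ steps it stays above $B$. From then on the phase is 1, and $x$ has drift $-\eta$. The wait thus lasts $x_0/\eta+O(E)$ steps and ends in region II with $y=L+O(E)$.

Regions II and III are rotations of this case. So is region IV, except that $x$ gains an extra $\eta$ of drift at each step in phase 4 with $e(q)=1$. When $y$ reaches $-B$, we have $x\ge L-O(E)$. So $y$ keeps drift $\eta$ and hits zero within $O(E)$ more steps. Starting from $(L,0)$, this proves (a) and (b).

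Only $O(E)$ steps lie outside the intervals in (a), and they change each count by $O(E)$. Up to $O(E)$, a draining phase takes a size $u$ to at most $\max(u-4L,0)$, and any other phase takes it to at most $u+L$. Composing these maps along each row of Table 1 gives (c). □

*Proof (of Lemma 2).* We first show that $Q_1$ settles. Let $t_0=\tau+L^{0.7}$. Let $T$ be the first time from $t_0$ on at which the phase is not 1, capped at $\tau+2\ell$. On $[t_0,T)$, each count of $Q_1$ has outward drift $\eta$ whenever it is outside the band.

Consider a visit to the band. With probability $4^{-(2B+1)}$, the next $2B+1$ variables $\xi$ are at most $1/4$, which carries the count above $B$. A walk with drift $\eta$ never goes below its starting point with probability $2\eta/(1+\eta)$. Hence, with conditional probability at least $c$, there are at most $2B+1$ further visits before $T$. The number of visits therefore exceeds $L^{0.05}$ with probability at most $e^{-cL^{0.05}}$.

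Call the turn *good* if it is quiet and no count of $Q_1$ makes more than $L^{0.05}$ such visits. By (2), this has probability at least $1-1/L$.

In a good turn, $T\ge\tau+\ell-O(E)$. Because the drift is outward, a stretch of $[t_0,T)$ spent outside the band and ending in it lasts $O(E)$ steps. So all visits end by $t_0+O(L^{0.65})$. Let $q$ be the signs of $Q_1$ from then until $T$. A count that starts with size at least $L/8$ does not reach the band before $T$, so it keeps its sign.

The bank $Q_2$ starts at $O(L^{0.7})$ and ends phase 1 at $qL+O(L^{0.7})$. Its drift in phase 2 is outward, so it keeps the signs $q$. The bank $Q_3$ is drained to $O(E)$ in phase 1, reaches $qL+O(E)$ in phase 2, and keeps these signs in phase 3. The same holds for $Q_4$ one phase later. Hence the current word is $q$ throughout the intervals of Lemma 1(a) for $p=2,3,4$. This proves (a). Lemma 1(b,c) then gives (b).

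In phase 1, $V$ is drained to $O(E)$. Summing its drift over that phase gives $4\eta\sum_ta_t[V]=V+O(E)$. Therefore $U$ ends phase 2 at $U+V/4+O(E)$, while $V$ ends it at $O(E)$.

In phase 3, $U$ is drained to $O(E)$, so the sum over that phase satisfies $4\eta\sum_ta_t[U]=U+V/4+O(E)$. Summing the drift of $V$ now gives the formula in (c). In phase 4, $V$ has no drift. All the clock and drain estimates used up to time $t^*$ involve only the noise up to $t^*$. So they hold there with $E(t^*)$ in place of $E$. This proves (c).

Finally, $Q_1$ is drained to $O(E)$ in phases 2 and 3. In phase 4, its state bits reach $\operatorname{next}(q)L+O(E)$. If $|V_i'|\ge L^{0.7}$, then $a[V]_i=\operatorname{sign}V_i'$ throughout phase 4, so sign bit $i$ reaches $L\operatorname{sign}V'_i+O(E)$. These sizes exceed one eighth of the next scale. Part (a), applied to the next turn, gives (d). □

*Proof (of Lemma 3).* Write $n=n(L)$, and number the turns $k=1,\dots,2n+1$, with starting times $\tau_k$. Let $I_k$ be the indicator that all earlier turns were good and ordinary and that $Q_{1,*}>-L/4$ at $\tau_k$. When $I_k=1$, turn $k$ is ready and has scale $L+O(L^{0.7})$. By Lemma 2(a), $I_{k+1}\le I_k$.

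Put $w_k=(|V_*|+|U_*|/\kappa)/\sqrt L$, evaluated at $\tau_k$. Lemma 2(c) and (2) give

$$\mathbb E[w_{k+1}I_{k+1}\mid\mathcal F_{\tau_k}]\le(\kappa w_k+C_1)I_k. \tag{A1}$$

Since $w_1\le4\sqrt L$ and $\kappa^n\le1/L$, it follows that $\mathbb E[w_{n+1}I_{n+1}]=O(1)$.

Next we claim that

$$\Pr(I_{k+1}=0\mid\mathcal F_{\tau_k})\ge c_1\quad\text{when }I_k=1\text{ and }w_k\le4C_1. \tag{A2}$$

Use the notation $\ell,t^*,Z$ for turn $k$. By Markov's inequality, $Z(t^*)\le C\sqrt L$ with probability at least $1/2$. If this happens and the turn is good and ordinary, Lemma 2(c) gives $|V_*|\le C_2\sqrt L$ at time $t^*$.

Let $S$ be the simple random walk generated by the variables $\xi$ of coin $V_*$ after $t^*$. It is independent of $\mathcal F_{t^*}$. By Donsker's theorem, with probability at least some $2c_1>0$,

$$S_u<-C_2\sqrt L-B\quad\text{for all }u\in[0.1\ell,\ell].$$

Suppose that both events occur and that the turn is good and ordinary. During the rest of phase 4, the increments of $V_*$ are those of $S$. So $a[V]_*=-1$ from $\tau_k+3.2\ell+O(1)$ to $\tau_k+4\ell-O(E)$. Consequently $Q_{1,*}$ ends at most at $(0.2-0.8)L+o(L)$, and $I_{k+1}=0$. If the turn is not good and ordinary, then $I_{k+1}=0$ anyway. This proves (A2).

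Put $C_3=2C_1/c_1$ and $\Phi_k=(w_k+C_3)I_k$, and suppose that $I_k=1$. By (A1) and (A2), the conditional expectation of $\Phi_{k+1}$ is at most

- $\kappa w_k+(1-c_1/2)C_3$ if $w_k\le4C_1$;
- $w_k/2+C_3$ if $w_k>4C_1$.

In either case it is at most $(1-c_2)\Phi_k$ for a constant $c_2>0$. Hence $\Pr(I_{2n+1}=1)\le C(1-c_2)^n$.

A turn preceded only by good ordinary turns fails to be good with probability at most $2/L$. Suppose that no such failure occurs and that $I_{2n+1}=0$. Then either one of the first $2n$ turns is a restart, or turn $2n+1$ is a restart by Lemma 2(a). The total failure probability is at most $C(1-c_2)^n+(4n+2)/L\le L^{-c}$. □

*Proof (of Lemma 4).* By readiness and Lemma 2(c), a good turn of scale $L$ satisfies

$$V'=A(q)V/16+h(q)L+O(L^{0.7}).$$

Let $\hat V$ start at $V$ and follow this recursion without the error term, using the actual words and scales. We have $\|A(q)/16\|\le1/16$, and no scale is less than half of an earlier one. So $\|V-\hat V\|=O(L^{0.7})$ at the start of every turn.

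Consider a round of scale $L$ after the first. The preceding restart turn had scale $L^-=(1/2+o(1))L$. After $k$ ordinary turns, the work unit of $\hat V$ is $L^-128^{-k}$ and its timer is $L^-\kappa^k$. From the third round on, its old unit is at least

$$(L/5)\,128^{-(4n(L)+1)}\ge cL^{0.8},$$

because it was loaded two restarts earlier and both rounds are timely. The work unit obeys the same lower bound.

We now use induction on the turns. If the sign bits have been correct so far, the registers of $\hat V$ store the machine's stacks exactly. Each stored value has size at least one third of its unit, which is much larger than $L^{0.7}$. So Lemma 2(d) makes the next state code and sign bits correct. This applies to the work stacks from the second round on, whatever is read from the old stacks. It applies to the old stacks from the third round on.

For $k\le n(L)/5$, the timer of $\hat V$ is at least $cL^{0.8}$. By Lemma 2(d), turn $k+1$ is then ordinary. □

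*Proof (of Lemma 5).* In this proof $\|X\|$ refers to the internal counts only. Put $D=|x|+|y|$, and fix a large integer $R_0\ge4L_0$. Call a position *wound* if $D\ge R_0$ and $\|X\|\le80D/\eta$.

*Step 1: reaching a wound position.* Suppose that $\|X\|=R\ge20R_0$, and watch the next $3R/\eta$ steps. With probability at least $1-1/R$, we have $Z\le R^{0.6}$. If $D$ reaches $R/20$ during these steps, the position is then wound, because $\|X\|\le4R/\eta$.

Otherwise, take any subinterval of $n$ steps, of which $n_p$ are in phase $p$. Put $\Delta=(R/10+2Z)/\eta$. Summing the drifts of $y$ and $x$ gives

$$|n_1+n_4-n_2-n_3|\le\Delta,\qquad n_3+n_4-\Delta\le n_1+n_2\le2(n_3+n_4)+\Delta.$$

So any two cyclically consecutive phases occupy at least $n/3-\Delta/2$ steps. Every bank is drained in two such phases, and has drift at most $\eta$ in size otherwise. A bank count that stays outside the band during the subinterval therefore increases in size by at most

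$$\eta n-5\eta(n/3-\Delta/2)+2Z=-2\eta n/3+R/4+7Z.$$

For the whole interval this bound is below $-R$, so the count must visit the band. Applying the bound after its last visit shows that its final size is at most $B+1+R/4+7Z\le R/2$. Thus $\|X\|$ has been halved.

Repeat this until the position is wound or $\|X\|<20R_0$. The failure probabilities sum to at most $1/(10R_0)$. In the second case, the next $40R_0$ outcomes of coin $x$ all equal $+1$ with probability at least $4^{-40R_0}$. The position is then wound.

*Step 2: starting a turn.* Start from a wound position. By (2) and the clock analysis in the proof of Lemma 1, with probability at least $1-1/D$ a turn of scale $L\ge D/2$ starts within $5D/\eta$ steps. At that time all bank counts have size at most $C_4L$, where $C_4=\lceil170/\eta\rceil$.

*Step 3: clearing the banks.* If $R_0$ is large, the next $C_4+2$ turns are all quiet with probability at least $1/2$. Their scales $L_k$ are then at least $L/2\ge L_0$. Let $u$ be the largest size of a bank count at the start of turn $k$.

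By Lemma 1(c), if $u>8L_k$, then $u$ decreases by at least $L$. If $u\le8L_k$, its next value is at most $3L_{k+1}$. The second case occurs within $C_4$ turns. One further quiet turn brings $Q_2$ and $U$ to $O(E)$, so the following turn is ready.

The product of the success probabilities of the three steps is a positive constant that does not depend on the history. □

## References

[Andrade et al., 2023] Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. No-regret learning in games is Turing complete. In *Proceedings of the ACM Conference on Economics and Computation*, 2023.

[Asarin et al., 1995] Eugene Asarin, Oded Maler, and Amir Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

[Berk, 1966] Robert H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37, 1966.

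[Dai et al., 2026] Xinyu Dai, Daniel Chen, and Yian Qian. Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086, 2026.

[Dembo and Peres, 1994] Amir Dembo and Yuval Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

[Esponda and Pouzo, 2016] Ignacio Esponda and Demian Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84, 2016.

[Esponda et al., 2021] Ignacio Esponda, Demian Pouzo, and Yuichi Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195, 2021.

[Fudenberg et al., 2021] Drew Fudenberg, Giacomo Lanzani, and Philipp Strack. Limit points of endogenous misspecified learning. *Econometrica*, 89, 2021.

[Gamarnik, 2002] David Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27, 2002.

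[Hellouin de Menibus and Sablik, 2018] Benjamin Hellouin de Menibus and Mathieu Sablik. Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. *Ergodic Theory and Dynamical Systems*, 38, 2018.

[Hirota, 2026] Daisuke Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

[Kawaguchi and Sato, 2013] Kenji Kawaguchi and Hiroshi Sato. Prior-free exploration bonus for and beyond near Bayes-optimal behavior. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2013.

[Kolter and Ng, 2009] J. Zico Kolter and Andrew Y. Ng. Near-Bayesian exploration in polynomial time. In *Proceedings of the International Conference on Machine Learning*, 2009.

[Molavi, 2025] Pooya Molavi. Misspecified Bayesianism. Working paper, 2025.

[Moore, 1990] Cristopher Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

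[Poupart et al., 2006] Pascal Poupart, Nikos Vlassis, Jesse Hoey, and Kevin Regan. An analytic solution to discrete Bayesian reinforcement learning. In *Proceedings of the International Conference on Machine Learning*, 2006.

[Siegelmann and Sontag, 1995] Hava T. Siegelmann and Eduardo D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

[Sorg et al., 2010] Jonathan Sorg, Satinder Singh, and Richard L. Lewis. Variance-based rewards for approximate Bayesian reinforcement learning. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2010.
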